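# Weak oracle property of smooth hinge treatment rules without the irrepresentable condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A linear rule for assigning treatments can be estimated by minimising a response-weighted smooth hinge loss with a LASSO penalty. Liu, Shao and Yu (2017) gave a weak oracle property for this estimator. It requires exact sparsity, an irrepresentable condition, fewer than $\sqrt n$ active covariates, and a slowly growing smoothing parameter $k$. We prove $L_\infty$ consistency, and selection consistency after thresholding, without these four requirements. With effective sparsity $s$, a locally well-conditioned risk and $L=\log(npk)$, the error is of order $\sqrt{L/n}+(s+L)\log^4n/n$. Under the irrepresentable condition no thresholding is needed, and the earlier theorem becomes a special case. For every $k$, both $\sqrt{(\log p)/n}$ and $s/n$ are necessary for the weak oracle property. The covariates need no density, and only their marginal tails are restricted. The results also cover the logistic loss and all log-concave smoothings of the hinge loss.

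**KEYWORDS** Convex loss; LASSO; outcome weighted learning; Poisson process; sup-norm error; variable selection

## 1. Introduction

When the better of two treatments varies between patients, a clinician needs to know which covariates should guide the choice. A trial may record more covariates than it has patients. An accurate prediction is then not enough, and each coefficient of the estimated rule has to be reliable.

Outcome weighted learning estimates a rule by weighted classification. Zhao, Zeng, Rush, and Kosorok (2012) used the hinge loss, and Xu et al. (2015) used the logistic loss. Liu, Shao, and Yu (2017), hereafter LSY, combined a LASSO penalty with the smooth hinge loss $h_k$ of Rennie (2005). Their Theorem 3.1 is a weak oracle property of the type studied by Fan and Lv (2011): the support is recovered and the $L_\infty$ error is at most $n^{-\gamma}$. With $s\asymp n^{\alpha_s}$ active covariates and $k\asymp n^\xi$, it assumes $\alpha_s+\xi<\gamma<1/2$ and an irrepresentable condition.

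For least squares, the role of that condition is well understood (Wainwright, 2009), and $L_\infty$ bounds followed by thresholding offer another route to selection (Lounici, 2008; Ye & Zhang, 2010). Less is known for losses close to the hinge loss. Peng, Wang, and Wu (2016) and Dedieu (2019) proved Euclidean bounds, which control a single coefficient only to about $\sqrt{s(\log p)/n}$. Zhang, Wu, Wang, and Li (2016) obtained selection consistency with nonconvex penalties, assuming densities and $s=o(\sqrt n)$. Sparsity below $\sqrt n$ is also required by van de Geer and Müller (2012) for general convex losses and by Tan, Wang, and Zhou (2022) for the oracle property in smoothed quantile regression. Zhou, Xia, and Zhang (2026) recently derived $L_1$ and $L_2$ bounds and debiased intervals for a smoothed support vector machine under density and bandwidth conditions. We know of no published result that gives the rate obtained here for these losses.

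This paper reduces the behaviour of the sample LASSO to a deterministic question about the population LASSO. The reduction works in all $p$ coordinates and does not confine the estimator to a fixed submodel. Section 2 introduces the setting and answers the deterministic question under two alternative conditions. Section 3 gives the reduction, the weak oracle property, and a lower bound. Section 4 treats an example in which the irrepresentable condition can fail. The proofs are in the Appendix.

## 2. Target function, smooth hinge loss, and population solutions

Let $T\in\{-1,1\}$ be a randomised treatment with $P(T=1)=\pi\in(0,1)$, let $X\in\mathbb R^p$ be the covariate vector, and let $Y$ be the response. We assume throughout that

**(A1)** $\max_j E\exp(X_{(j)}^2/K^2)\le2$ for a constant $K$;

**(A2)** $0\le Y\le M$ for a constant $M$.

These follow from (C1) and (C2) of LSY. The loss has the form

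$$h(z)=E(U-z)^+,\qquad h(0)>0,$$

where $U$ has a log-concave density $f$. Write $\psi(z)=P(U>z)=-\dot h(z)$ and $\kappa=\sup f$. The choice $f(u)=ku^{k-1}$ on $(0,1)$ gives $h=h_k$ and $\kappa=k$. A logistic $U$ gives the logistic loss, and a normal $U$ with mean one gives the Gaussian-smoothed hinge loss.

With $W=Y/\{T\pi+(1-T)/2\}$, define

$$R(\beta)=E\{Wh(TX'\beta)\},\qquad H(\beta)=E\{Wf(TX'\beta)XX'\}.$$

Let $\beta^*$ minimise $R$. For $h=h_k$ this is the vector $\beta_k^*$ of LSY. Given an independent sample of size $n$ with treated proportion $\hat\pi$, the estimator is

$$\hat\beta\in\operatorname*{argmin}_\beta\{R_n(\beta)+\lambda\|\beta\|_1\},\qquad R_n(\beta)=\frac1n\sum_i\frac{Y_i\,h(T_iX_i'\beta)}{T_i\hat\pi+(1-T_i)/2}.\tag{1}$$

The support of $\beta$ is denoted by $\mathcal M_\beta$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

Fix $0<\eta\le1/4$ and define

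$$\mathcal B=\{\beta:\ \|\nabla R(\beta)+\lambda u\|_\infty\le\eta\lambda\ \text{ for some }u\in\partial\|\beta\|_1\},$$

$$\mathcal J(\beta)=\{j:|\nabla_jR(\beta)|\ge(1-2\eta)\lambda\},\qquad m=\max_{\beta\in\mathcal B}|\mathcal J(\beta)|.$$

Thus $\mathcal B$ consists of the minimisers of $R(\beta)-e'\beta+\lambda\|\beta\|_1$ with $\|e\|_\infty\le\eta\lambda$. The set $\mathcal J(\beta)$ lists the covariates that are active or nearly active at such a minimiser, and it may change with $\beta$. Neither $\mathcal B$ nor $m$ depends on the data.

Our first condition involves neither irrepresentability nor exact sparsity.

**(A3)** There are $b,\Lambda>0$ and $s\ge1$ such that $\sum_j\min\{1,|\beta_j^*|/(b\lambda)\}\le s$ and

$$\|\delta\|_\infty\le b\|\nabla R(\beta^*+\delta)\|_\infty,\qquad\|\nabla R(\beta^*+\delta)\|_2^2\le\Lambda\,\delta'\nabla R(\beta^*+\delta)$$

whenever $\|\delta\|_\infty\le2b\lambda$ and $\|\delta\|_1\le6sb\lambda$.

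The first inequality is a nonlinear counterpart of the cone invertibility condition of Ye and Zhang (2010). Both inequalities hold if the average $\bar H$ of $H$ over the segment from $\beta^*$ to $\beta^*+\delta$ has $\|\bar H^{-1}\|_\infty\le b$ and largest eigenvalue at most $\Lambda$.

**Proposition 2.1:** *Assume (A3) and take $\eta=1/4$. Then $m\le30\Lambda bs$, and $\|\beta-\beta^*\|_\infty\le5b\lambda/4$ for all $\beta\in\mathcal B$.*

The second condition is a weaker form of (C4) in LSY, with its margin made explicit.

**(A4)** Let $I=\mathcal M_{\beta^*}$ and $s=|I|\ge1$. For almost every $\beta$ supported on $I$ with $\|\beta-\beta^*\|_\infty\le2b\lambda$,

$$\|H_{II}(\beta)^{-1}\|_\infty\le b,\qquad\|H_{I^cI}(\beta)H_{II}(\beta)^{-1}\|_\infty\le1-4\eta.$$

**Proposition 2.2:** *Under (A4), every $\beta\in\mathcal B$ satisfies $\mathcal J(\beta)\subset I$ and $\|\beta-\beta^*\|_\infty\le5b\lambda/4$. In particular, $m\le s$.*

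## 3. Weak oracle property and its limits

Set

$$L=\log\{np(2+\kappa h(0))\},\qquad\rho_n(m)=\sqrt{\frac Ln}+\frac{(m+L)\log^4n}{n}.$$

For $h_k$ we have $L\asymp\log(npk)$. The first theorem assumes nothing about $\beta^*$ or $H$.

**Theorem 3.1 (Reduction to the population):** *There is a constant $C$, depending only on $K$, $M$ and $\pi$, such that if*

$$C\rho_n(m)/\eta\le\lambda\le1,\tag{2}$$

*then the following hold with probability at least $1-1/(np)$.*

*(a) There is $\beta\in\mathcal B$ such that every solution of (1) is supported on $\mathcal J(\beta)$.*

*(b) For every $\varsigma\ge0$, every $\hat\beta$ whose objective value in (1) is within $\varsigma$ of the minimum, and every $j$,*

$$\inf_{\beta\in\mathcal B}\beta_j-\frac{2(\varsigma+\kappa^{-1}n^{-2})}{\eta\lambda}\ \le\ \hat\beta_j\ \le\ \sup_{\beta\in\mathcal B}\beta_j+\frac{2(\varsigma+\kappa^{-1}n^{-2})}{\eta\lambda}.$$

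A uniform bound on the gradient over all models of size $m$ would have order $\sqrt{m(\log p)/n}$. In (2), $m/n$ appears without the square root and without the factor $\log p$, although the active set is chosen by the data. Combining Theorem 3.1 with Section 2 gives our main result.

**Theorem 3.2 (Weak oracle property):** *Assume either (A3), with $\eta=1/4$ and $\bar m=30\Lambda bs$, or (A4), with $\bar m=s$. If $C\rho_n(\bar m)/\eta\le\lambda\le1$, then with probability at least $1-1/(np)$ every solution of (1) has the following properties.*

*(a) (sparsity) $|\mathcal M_{\hat\beta}|\le\bar m$, and*

$$\{j:|\beta_j^*|>4b\lambda\}\subset\{j:|\hat\beta_j|>2b\lambda\}\subset\mathcal M_{\beta^*}.$$

*Under (A4), $\mathcal M_{\hat\beta}\subset\mathcal M_{\beta^*}$, with equality if all non-zero components of $\beta^*$ exceed $2b\lambda$ in absolute value.*

*(b) ($L_\infty$ consistency) $\|\hat\beta-\beta^*\|_\infty\le2b\lambda$.*

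**Corollary 3.1:** *Let $h=h_k$, $\log p\asymp n^{1-2\alpha_p}$ with $0<\alpha_p<1/2$, $s\asymp n^{\alpha_s}$ and $\log k=O(\log p)$. Suppose that (A3) or (A4) holds with fixed $b,\Lambda,\eta$ and $\lambda=n^{-\gamma}/(2b)$. If*

$$0<\gamma<\min(\alpha_p,\,1-\alpha_s),$$

*then the conclusions of Theorem 3.2 hold for large $n$, and in particular $\|\hat\beta-\beta^*\|_\infty\le n^{-\gamma}$.*

The requirement $\alpha_s+\xi<\gamma$ of LSY is thus replaced by $\alpha_s<1-\gamma$, and $k$ may be as large as any power of $p$.

The comparison with LSY needs one remark. As printed, their condition (10) includes $\lambda=o(n^{-\alpha_p}\sqrt{\log n})$, which admits $\lambda=0$. Their proof uses the reverse order relation, and it uses the strict inequality in (C4) with a fixed margin. Read in this way, their hypotheses imply those of Theorem 3.2 under (A4).

The next result shows that the term $s/n$ cannot be removed, even when the irrepresentable condition holds with $H_{I^cI}=0$.

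**Theorem 3.3 (Necessity):** *Let $h=h_k$ for any sequence of positive integers $k$. Suppose that $s\to\infty$, $s\log^2n=o(n)$ and $p\ge2s$. There are constants $c_0,c>0$ and distributions satisfying (A1) and (A2) with the following properties.*

*(a) $\beta^*$ has $s$ non-zero components, each at least $1/(2\sqrt s)$. The inequalities in (A4) hold with $b=2/k$ and $\eta=1/4$ on the cube of radius $r_0=c_0/(k\sqrt s)$.*

*(b) For any deterministic sequence $\lambda>0$, the following holds with probability tending to one. If (1) has a solution with $\mathcal M_{\hat\beta}=\mathcal M_{\beta^*}$ and $\|\hat\beta-\beta^*\|_\infty\le r_0$, then*

$$\lambda\ge c\left(\sqrt{\frac{\log p}n}+\frac sn\right)\qquad\text{and}\qquad\|\hat\beta-\beta^*\|_\infty\ge cb\lambda.$$

For fixed $k$ and $1-\gamma<\alpha_s<2\gamma<1$, no deterministic $\lambda$ therefore gives both exact selection and error $n^{-\gamma}$. The exponent $1-\alpha_s$ in Corollary 3.1 is sharp, while the best power of $\log n$ remains open. In the construction, the falsely selected covariate affects only the variance of the response. A bias of the same order is known in quantile regression (Bai, Mei, Wang, & Xiong, 2021).

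The proof of Theorem 3.1 builds on two earlier ideas. For the hinge loss, observations beyond the margin do not affect the fit. This leads to dimension-free bounds involving the number of support vectors (Campi & Garatti, 2023), and it is the structure behind Poisson stopping-set identities (Last & Molchanov, 2026; Zuyev, 1999). A smooth gradient is not such a count, so we replace the identity by an inequality. Its cost is bounded by a row-sampling argument related to those of Cohen et al. (2015), Cohen and Peng (2015), and Jambulapati, Lee, Liu, and Sidford (2024). The penalty absorbs the inactive coordinates.

## 4. Example

Let $X\sim N(0,\Sigma)$, where $\|\Sigma^{-1}\|_\infty$ and the largest eigenvalue of $\Sigma$ are at most $K_0$. Suppose that $E(Y\mid T,X)=g(TX'\beta^\dagger)$. Here $g$ is a fixed Lipschitz function, bounded away from zero, with $E\{Zg(Z)\}>0$ for a standard normal $Z$. Assume that $\beta^\dagger$ has $s$ non-zero components, $\beta^{\dagger\prime}\Sigma\beta^\dagger=1$ and $\|\beta^\dagger\|_\infty\le K_0/\sqrt s$.

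**Proposition 4.1:** *For $h=h_k$, we have $\beta^*=a_k\beta^\dagger$ with $a_k$ bounded away from zero and infinity. There are $b,\Lambda,c>0$, depending only on $g$ and $K_0$, such that (A3) holds for every $k$ whenever $\lambda\sqrt s\le c$.*

Suppose also that the non-zero components of $\beta^\dagger$ have order $s^{-1/2}$ and that $\sqrt s\,\rho_n(s)\to0$. Then thresholding recovers the covariates of $\beta^\dagger$ with probability tending to one. When $p$ and $k$ are polynomial in $n$, this allows $s=n^{\alpha_s}$ for every $\alpha_s<2/3$.

Since $E(X_{I^c}\mid X_I)$ is linear, $H_{I^cI}H_{II}^{-1}=\Sigma_{I^cI}\Sigma_{II}^{-1}$ at $\beta^*$. Condition (C4) of LSY therefore fails if one inactive covariate is the sum of two active ones and independent noise. Proposition 4.1 still applies.

The same recovery holds for the unsmoothed hinge loss. Indeed, $|h_k(z)-(1-z)^+|\le1/(k+1)$, so we may apply Theorem 3.1(b) with $k=n^2$ and $\varsigma=O(n^{-2})$.

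## Appendix

Constants $c$ and $C$ may change from line to line. They never depend on $n$, $p$, $s$ or $h$.

### Proof of Proposition 2.1

Fix $e$ with $\|e\|_\infty\le\lambda/4$. For $0\le t\le1$, let $S_t$ be the set of minimisers of

$$\Phi_t(\delta)=R(\beta^*+\delta)-e'\delta+\lambda\|\delta+t\beta^*\|_1$$

over the cube $\|\delta\|_\infty\le2b\lambda$. For $\delta\in S_t$, we have $\Phi_t(\delta)\le\Phi_t(0)$ and $R(\beta^*+\delta)\ge R(\beta^*)$. Since $|x+y|-|y|\ge|x|-2\min(|x|,|y|)$,

$$\tfrac34\|\delta\|_1\le2\sum_j\min(|\delta_j|,|\beta_j^*|)\le4sb\lambda.$$

Hence (A3) applies to $\delta$. If $\delta$ is interior to the cube, stationarity gives $\|\nabla R(\beta^*+\delta)\|_\infty\le5\lambda/4$, so $\|\delta\|_\infty\le5b\lambda/4$.

The map $t\mapsto S_t$ is upper semicontinuous with non-empty compact convex values, so $\bigcup_tS_t$ is connected. This union contains $0\in S_0$ and misses the shell $5b\lambda/4<\|\delta\|_\infty<2b\lambda$. It therefore lies in the smaller cube. By convexity, $S_1$ is the set of all unconstrained minimisers of $\Phi_1$.

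Every $\beta\in\mathcal B$ arises in this way, which proves the error bound. Finally,

$$|\mathcal J(\beta)|\lambda^2/4\le\|\nabla R(\beta)\|_2^2\le\Lambda(6sb\lambda)(5\lambda/4).\qquad\square$$

### Proof of Proposition 2.2

Regard $g_1=\nabla_IR$ and $g_0=\nabla_{I^c}R$ as Lipschitz functions of vectors supported on $I$. We have $\dot\psi=-f$ apart from at most two points. By Fubini's theorem, for almost every $\beta$ the variable $TX'\beta$ avoids these points almost surely on $\{X_I\ne0\}$. So the derivatives of $g_1$ and $g_0$ are $H_{II}$ and $H_{I^cI}$ almost everywhere.

Let $Q$ be the open cube of radius $2b\lambda$ about $\beta^*$. Symmetry and (A4) show that the eigenvalues of $H_{II}$ are at least $1/b$ almost everywhere on $Q$. Thus $g_1$ is strongly monotone and bi-Lipschitz on $Q$, and $g_1(Q)$ is an open set containing zero. Let $\Phi$ be its inverse.

Bi-Lipschitz maps preserve null sets. Hence $\Phi$ and $g_0\circ\Phi$ are Lipschitz in the sup norm, with constants $b$ and $1-4\eta$, on every open cube about zero contained in $g_1(Q)$. The largest such cube has radius at least $2\lambda$. Otherwise $\Phi$ would map it into a compact subset of $Q$, and it could be enlarged. By convexity, no point outside $Q$ shares its value of $g_1$ with a point of $Q$. Consequently $\|g_1(\beta)\|_\infty<2\lambda$ implies

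$$\|\beta-\beta^*\|_\infty\le b\|g_1(\beta)\|_\infty,\qquad\|g_0(\beta)\|_\infty\le(1-4\eta)\|g_1(\beta)\|_\infty.\tag{A.1}$$

For $\|e\|_\infty\le\eta\lambda$, minimise $R(\beta)-e'\beta+\lambda\|\beta\|_1$ over vectors supported on $I$. At a minimiser, $\|g_1\|_\infty\le(1+\eta)\lambda$, so $\|g_0\|_\infty<(1-2\eta)\lambda$. It is therefore a global minimiser. All global minimisers have the same gradient $\nabla R$. They thus satisfy $\mathcal M_\beta\subset\mathcal J(\beta)\subset I$, and (A.1) applies to each. $\square$

### Proof of Theorem 3.1

By (2), we may assume that $n$ is large and $L/n$ is small. We use four known results.

* *Mecke's formula* (Last & Penrose, 2017, Chapter 4). For a Poisson process $\mathcal Z$ with finite intensity $\nu$ and $\Phi\ge0$,
$$E\sum_{D\subset\mathcal Z}\Phi(D,\mathcal Z\setminus D)=\sum_{j\ge0}\frac1{j!}\int E\,\Phi(\{z_1,\dots,z_j\},\mathcal Z)\,d\nu^j.$$
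* *Reweighting* (Cohen et al., 2015, Lemma 1). Given a matrix with $d$ columns and $\alpha>0$, one can multiply at most $d/\alpha$ rows by numbers in $[0,1]$ so that the orthogonal projection onto the new column space has diagonal entries at most $\alpha$.
* *Matrix Chernoff bound* (Tropp, 2012). Consider a sum of independent positive semidefinite matrices of order at most $n$, each of norm at most $a$, whose expectation has norm at most $\mu$. Its norm is at most $C(\mu+a\log n)$ with probability at least $1-1/n$.
* *Contraction* (Ledoux & Talagrand, 1991, Theorem 4.12). For independent random signs $\epsilon_i$, 1-Lipschitz functions $\varphi_i$ vanishing at zero, and $q\ge1$, the $L_q$ norm of $\sup_u|\sum_i\epsilon_i\varphi_i(u_i)|$ is at most twice that of $\sup_u|\sum_i\epsilon_iu_i|$.

**Step 1: A sampling inequality.** Put $\varphi_\omega(v)=\min(v^2/\omega,|v|)$ and $\varphi_0(v)=|v|$. These functions are 2-Lipschitz. They satisfy $\varphi_\omega(x+y)\le2\varphi_\omega(x)+2\varphi_\omega(y)$, and $\varphi_{\gamma\omega}\le\varphi_\omega/\gamma$ for $0<\gamma\le1$.

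**Lemma A.1:** *There is $c>0$ such that the following holds for large $n$. Let $N\le n$, let $V\subset\mathbb R^N$ be a subspace of dimension at most $d$, and let $y_1,\dots,y_p\in\mathbb R^N$ have Euclidean norms at most $c/\sqrt{\log(np)}$. Let $1/n\le r_i\le1$, and let $\omega_i>0$ satisfy $\max\omega_i\le n^7\min\omega_i$.*

*Then there are $\gamma_i^0\in[1/n,1]$ with $\sum_ir_i\gamma_i^0\le C(d+1)\log^3n$ and the following property. Suppose that each index independently receives either no mark or a mark $\gamma_i\in(\gamma_i^0,1]$, with subprobability density at most $cr_i/\log n$. With probability at least $1/2$, for all $\delta\in\mathbb R^p$ and $v\in V+\sum_l\delta_ly_l$,*

$$\sum_{i\ \mathrm{marked}}\varphi_{\gamma_i\omega_i}(v_i)\le\frac1{13}\Big\{\sum_ir_i\varphi_{\omega_i}(v_i)+\|\delta\|_1\Big\}.\tag{A.2}$$

*Proof.* By homogeneity, take $\max\omega_i=1$. Round $r_i$ and $\omega_i$ up to powers of two, which changes both sides by bounded factors. The indices now form $O(\log^2n)$ classes on which $(r_i,\omega_i)$ is constant.

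In each class, apply the reweighting result to the restriction of $V$, with $\alpha_i=cr_i/\log n$. Let $\Pi$ be the resulting block-diagonal projection and $\Pi_i$ its columns. Set $\gamma_i^0=1$ at reweighted indices and $\gamma_i^0=\min(1,1/n+\Pi_{ii}/\alpha_i)$ elsewhere. Each class contributes at most $1+2d\log n/c$ to $\sum r_i\gamma_i^0$, as required.

Reweighted indices are never marked. Reweighting $v$ and the $y_l$ therefore leaves the left side of (A.2) unchanged and does not increase the right side. So we may assume that $V\subset\operatorname{range}\Pi$.

Let $S>0$ be the expression in braces in (A.2). Write $v=v^-+v^+$, where $v^+$ keeps the components with $|v_i|>\omega_i$. Put $a=\Pi v^-$ and $u=(v-a)/S$. Since $\Pi$ acts within classes,

$$\sum_ir_ia_i^2/\omega_i\le S,\qquad\sum_ir_i\varphi_{\omega_i/S}(u_i)\le4.$$

Also $v-a=\Pi v^++\sum_l\delta_l(y_l-\Pi y_l)$. Hence $u$ belongs to

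$$\mathcal K=\operatorname{conv}\{\pm\Pi_i/r_i,\ \pm(y_l-\Pi y_l)\}.$$

We first bound the contribution of $a$. We have $E(\gamma_i^{-1};\,i\text{ marked})\le cr_i$, and for marked $i$ the matrix $\Pi_i\Pi_i'/(\gamma_ir_i)$ has norm at most $c/\log n$. Apply the matrix Chernoff bound and evaluate at the vector $(a_i\sqrt{r_i/\omega_i})_i\in\operatorname{range}\Pi$. With probability at least $1-1/n$, for all $v$,

$$\sum_{i\ \mathrm{marked}}a_i^2/(\gamma_i\omega_i)\le CcS.\tag{A.3}$$

Next fix $\varrho\ge0$ and let $Z_\varrho(u)=\sum_{i\ \mathrm{marked}}\varphi_{\gamma_i\varrho\omega_i}(u_i)$. Take $q=\log n$. By symmetrisation and contraction, the $L_q$ norm of $\sup_{\mathcal K}|Z_\varrho-EZ_\varrho|$ is at most a constant times that of $\max|\sum_{i\ \mathrm{marked}}\epsilon_iu_i|$, the maximum being over the generators of $\mathcal K$.

For a generator $\Pi_j/r_j$, the summands are bounded by $c/\log n$ and the variance is at most $c^2/\log^2n$, so Bernstein's inequality applies. The other generators have Euclidean norm at most $c/\sqrt{\log(np)}$, so Hoeffding's inequality applies. The $L_q$ norm is thus at most $Cc$. By Markov's inequality, with probability at least $1-1/n$,

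$$Z_\varrho(u)\le c\sum_ir_i\varphi_{\varrho\omega_i}(u_i)+Cc\qquad\text{for all }u\in\mathcal K.$$

Impose this bound for $\varrho=0$ and for all powers of two in $[1/(2n),n^{10}]$. There are three cases.

* If $1/n\le1/S\le n^{10}$, choose such a $\varrho$ in $(1/(2S),1/S]$. The sum on the right is at most 8.
* If $1/S<1/n$, choose $\varrho=0$. The sum on the right is at most 5.
* If $1/S>n^{10}$, then $|u_i|\le1$ gives $Z_{1/S}(u)\le1/n$ directly.

In every case $Z_{1/S}(u)\le Cc$. Together with (A.3), this bounds the left side of (A.2) by $CcS$. Now take $c$ small. $\square$

**Step 2: A truncated loss.** The function $\iota(a)=f(\psi^{-1}(a))$ is concave on $(0,1)$, because its derivative is minus the derivative of $\log f$ at $\psi^{-1}(a)$; see Bobkov (1996). Write $\mu=\min(a,1-a)$. Concavity and positivity give $\iota(a)\ge\kappa\mu$, and $\iota(\tilde a)/\iota(a)\in[1/2,3/2]$ when $|\tilde a-a|\le\mu/2$. Hence, if $a=\psi(t)\in(0,1)$ and $\sigma=\mu/f(t)$, then $\mu\le\kappa\sigma\le1$ and

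$$\frac\mu2\min\Big(1,\frac{|\Delta|}\sigma\Big)\le\min\Big\{|\psi(t+\Delta)-a|,\frac\mu2\Big\}\le\frac{3\mu|\Delta|}{2\sigma}\qquad\text{for all }\Delta.\tag{A.4}$$

Let $\varepsilon=n^{-3}$ and define $t_0$ by $\psi(t_0)=\varepsilon$. Put $\tilde h=\{h-h(t_0)\}^+$ and $\tilde\psi(t)=\psi(t)I\{t<t_0\}$. Since $h(t_0)=\int_0^\varepsilon a\,da/\iota(a)\le\varepsilon/\kappa$, for $0\le\zeta\le\varepsilon/\kappa$ we have

$$|\tilde h(t+\zeta)-h(t)|\le2\varepsilon/\kappa,\qquad|a-\psi(t)|\le2\varepsilon\quad\text{for all }a\in-\partial\tilde h(t+\zeta).\tag{A.5}$$

Let $P$ be the law of a point $z=(w,x,\zeta)$, where $w\in[0,1]$, $x\in\mathbb R^p$, and $\zeta$ is independent of $(w,x)$ and uniform on $(0,\varepsilon/\kappa)$. Write $t_z(\beta)=x'\beta+\zeta$. Fix a differentiable strongly convex function $\Omega$. For a finite set $\mathcal Z$ of points, let $\beta(\mathcal Z)$ minimise

$$\sum_{z\in\mathcal Z}w\tilde h(t_z(\beta))+n\Omega(\beta)+n\lambda\|\beta\|_1.$$

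The optimality conditions are

$$\sum_{z\in\mathcal Z}wa_zx=n\nabla\Omega(\beta)+n\lambda u,\qquad a_z\in-\partial\tilde h(t_z(\beta)),\quad u\in\partial\|\beta\|_1.\tag{A.6}$$

Let $J(\mathcal Z)$ be the set of $j$ such that $|u_j|>1-\eta/2$ in some solution of (A.6). It contains the support of $\beta(\mathcal Z)$.

**Step 3: The gradient at the fitted point.** Let $P_n$ be the empirical measure of an independent sample $\mathcal Z$ of size $n$. For a fixed $C_0$, let $\mathcal E=\{\max_jP_nx_j^2\le C_0\}$.

**Lemma A.2:** *Let $G(z)\in[0,1]$ be a fixed function that vanishes when $w<1/n$. Let $A\ge1$ be fixed and $\eta\lambda\ge C\sqrt{L/n}$. On $\mathcal E$, outside an event of probability $e^{-AL}$, the point $\beta=\beta(\mathcal Z)$ satisfies*

$$\big|(P_n-P)\{G\,\tilde\psi(t_z(\beta))\}\big|\le C_A\Big\{\sqrt{\frac{L\,PG^2}n}+\frac{(|J(\mathcal Z)|+L)\log^3n}n\Big\}.$$

*Proof.* Let $0<\theta\le c/(2\log n)$, with $c$ from Lemma A.1. For now let $\mathcal Z$ be Poisson with intensity $nP$. Let $\Gamma$ be an independent Poisson process of pairs $(z,\xi)$, $0<\xi<1$, with intensity $\theta nG(z)P(dz)\,d\xi$.

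We treat two cases. In case $+$, a pair is *active* at $\beta$ if $\xi<\tilde\psi(t_z(\beta))$. In case $-$, it is active if $\xi>\tilde\psi(t_z(\beta))$. The active values of $\xi$ have total length $\chi_z(\beta)$, equal to $\tilde\psi$ or $1-\tilde\psi$, respectively. Call $D\subset\Gamma$ *consistent* if it is exactly the set of pairs active at $\beta(\mathcal Z\cup D)$.

*Uniqueness.* Suppose that $D_1\ne D_2$ are consistent, with solutions $(\beta_i,a_{iz},u_i)$ of (A.6). Then $\delta=\beta_2-\beta_1\ne0$. Put $\Delta_z=x'\delta$. Subtract the two equations (A.6) and take the inner product with $\delta$. Strict monotonicity of $\nabla\Omega$ gives

$$0\le Q:=\sum_{\mathcal Z}w|a_{2z}-a_{1z}||\Delta_z|+n\lambda(u_2-u_1)'\delta<\sum_{D_2\setminus D_1}wa_{2z}\Delta_z-\sum_{D_1\setminus D_2}wa_{1z}\Delta_z.\tag{A.7}$$

In case $+$, we have $\Delta_z<0$ on $D_2\setminus D_1$ and $\Delta_z>0$ on $D_1\setminus D_2$. This contradicts (A.7), so at most one set is consistent. In this case we call every consistent set *good*.

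In case $-$, evaluate all quantities at $\beta(\mathcal Z\cup D)$ and write $J=J(\mathcal Z\cup D)$. Call a point *regular* if $w\ge1/n$ and $\varepsilon<a=\psi(t_z)\le1-1/n$. For a regular point, with $\mu$ and $\sigma$ as in (A.4), set

$$r=\mu/a,\qquad\omega=wa\sigma,\qquad v_z(\delta)=wa\,x'\delta.$$

Then $1/n\le r\le1$ and $n^{-7}\le\kappa\omega\le1$. For a regular active pair, set $\gamma=(\xi-a)/r\in(0,1]$. Call $D$ *good* if each of its points is regular or has $t_z>t_0$, and if for all $\delta\in\mathbb R^p$,

$$\sum_{D,\ \mathrm{regular}}\varphi_{\gamma\omega}(v_z)\le\frac1{13}\Big\{\sum_{\mathcal Z\cup D,\ \mathrm{regular}}r\varphi_\omega(v_z)+n\eta\lambda\|\delta_{J^c}\|_1\Big\}.\tag{A.8}$$

Since $r\varphi_\omega\le\varphi_{\gamma\omega}$, (A.8) implies the same inequality with $1/12$ in place of $1/13$ and $\mathcal Z$ in place of $\mathcal Z\cup D$.

Suppose that $D_1$ is good. By the first inequality in (A.4), each regular point of $\mathcal Z$ contributes at least $r\varphi_\omega(v_z)/2$ to $Q$; the truncation only increases $|a_{2z}-a_{1z}|$. Also $(u_2-u_1)'\delta\ge\eta\|\delta_{J^c}\|_1/2$. So the left side of (A.8) is at most $Q/6$.

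A regular pair in $D_1\setminus D_2$ has $\psi(t_z+\Delta_z)\ge\xi$. The second inequality in (A.4) gives

$$\mu\gamma=a(\xi-a)\le2\min(\xi-a,\mu/2)\le3\mu|\Delta_z|/\sigma,$$

and therefore $|v_z|\le3\varphi_{\gamma\omega}(v_z)$. The other points of $D_1$ have $a_{1z}=0$. Thus $\sum_{D_1\setminus D_2}wa_{1z}|\Delta_z|\le Q/2$. If $D_2$ is also good, the symmetric bound contradicts (A.7). In both cases, at most one set is consistent and good.

*Change of measure.* The expected number of good consistent sets is at most one. We compute it by applying Mecke's formula to $\Gamma$ and then, in reverse, to $\mathcal Z$. In the first application, the probability that no further pair is active is $\exp\{-\theta nP(G\chi)\}$. The second application turns the integrals over the points of $D$ into a sum over subsets of $\mathcal Z$. The result is

$$E\Big[q(\mathcal Z)\,e^{-\theta nP(G\chi)}\prod_{z\in\mathcal Z}(1+\theta G\chi_z)\Big]\le1,\tag{A.9}$$

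where $\chi$ is evaluated at $\beta(\mathcal Z)$. Here $q(\mathcal Z)$ is defined by marking each $z\in\mathcal Z$ independently with an active $\xi$, with subprobability density $\theta G/(1+\theta G\chi_z)\le\theta$. It is the probability that the marked set $D$ is good, with $\mathcal Z\setminus D$ as the base set.

We have $P(|\mathcal Z|=n)\ge1/(e\sqrt n)$. So (A.9) holds for an independent sample of size $n$, with right side $e\sqrt n$.

*A lower bound for $q$.* In case $+$, $q=1$. In case $-$, apply Lemma A.1 to the regular points, with

$$V=\{(v_z(\delta))_z:\delta_{J^c}=0\},\qquad y_l=(wa\,x_l)_z/(n\eta\lambda).$$

The norm condition holds on $\mathcal E$. Forbid all marks on points with $t_z=t_0$ or $\psi(t_z)>1-1/n$, and forbid marks $\gamma\le\gamma_z^0$ on regular points.

Almost surely at most $|J|$ points have $t_z=t_0$. Indeed, for each fixed $J$, any $|J|+1$ such equations confine the corresponding $\zeta$'s to a null set. The probabilities of forbidden marks therefore sum to at most $C\theta(|J|+1)\log^3n$, and each point has forbidden probability at most $1/2$. Given that no forbidden mark occurs, the marks are independent and $\gamma$ has density at most $2\theta r$. Lemma A.1 now gives

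$$q(\mathcal Z)\ge\tfrac12\exp\{-C\theta(|J|+1)\log^3n\}.$$

Apply Markov's inequality to (A.9) and use $\log(1+x)\ge x-x^2/2$. On $\mathcal E$, outside an event of probability $e^{-AL}/4$,

$$n(P_n-P)(G\chi)\le C_AL/\theta+\theta nP_nG^2/2+C(|J|+1)\log^3n.$$

Bernstein's inequality gives $nP_nG^2\le2nPG^2+C_AL$ and $n|(P_n-P)G|\le C_A(\sqrt{nLPG^2}+L)$, outside an event of probability $e^{-AL}/2$. Choose $\theta=\min\{\sqrt{L/(nPG^2)},\,c/(2\log n)\}$. The two cases then give the two sides of the assertion. $\square$

**Step 4: From the population to the sample.** Take $x=TX$. By (A1), (A2) and standard tail bounds, we may work on the event on which $\mathcal E$ holds and $|\hat\pi-\pi|\le C\sqrt{L/n}$. Rescale $Y$ and $\lambda$ by a constant so that all weights are at most one. We treat each of the at most $n$ admissible values of $\hat\pi$ as a fixed number and take a union bound over these values.

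For $0\le\tau\le1$ and a vector $e$ equal to zero or to $\pm\eta\lambda/2$ times a coordinate vector, define

$$S_\tau(\beta)=\tau R_n(\beta)+(1-\tau)R(\beta)-e'\beta,\qquad F_\tau=S_\tau+\lambda\|\cdot\|_1.$$

All minimisers lie in the ball $\|\beta\|_1\le B_0=2h(0)/\lambda$. Let $\beta_\tau$ be one of them and put $u_\tau=-\nabla S_\tau(\beta_\tau)/\lambda$.

The function $S_\tau(\beta)-S_\tau(\beta_\tau)+\lambda u_\tau'(\beta-\beta_\tau)$ lies between zero and $F_\tau(\beta)-\min F_\tau$. Each of its partial derivatives is $C\kappa$-Lipschitz in its own coordinate. One coordinate descent step therefore gives

$$\|\nabla S_\tau(\beta)+\lambda u_\tau\|_\infty^2\le C\kappa\{F_\tau(\beta)-\min F_\tau\}.\tag{A.10}$$

In particular, $u_\tau$ is the same for all minimisers.

Now replace $h(x_i'\beta)$ in $R_n$ by $\tilde h(x_i'\beta+\zeta_i)$. Add $\vartheta\|\beta\|_2^2$, where $\vartheta>0$ satisfies $\vartheta B_0^2\le\varepsilon/\kappa$ and $\vartheta B_0\le\varepsilon$. This is a problem of the form in Step 2, with weights multiplied by $\tau$. Its minimiser $\tilde\beta_\tau$ lies in the same ball. By (A.5), every subgradient $\tilde u_\tau$ in (A.6) satisfies

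$$F_\tau(\tilde\beta_\tau)-\min F_\tau\le6\varepsilon/\kappa,\qquad\|\nabla S_\tau(\tilde\beta_\tau)+\lambda\tilde u_\tau\|_\infty\le C\varepsilon.\tag{A.11}$$

Hence $\|\tilde u_\tau-u_\tau\|_\infty\le C\sqrt\varepsilon/\lambda\le\eta/8$.

Let $\tau$ run through a grid from 0 to 1 with spacing at most $\varepsilon/(1+\kappa B_0)$ and at most $e^{CL}$ points. On the ball, $|R_n-R|\le CB_0$ and $\|\nabla R_n-\nabla R\|_\infty\le C$. By (A.10), $u_\tau$ changes by at most $\eta/8$ between neighbouring grid points. So $\tilde u_\tau$ changes by less than $\eta/2$.

For each coordinate $j$, apply Lemma A.2 to

$$G=wI\{w\ge1/n\}\min(x_j^\pm,B_1)/B_1,\qquad B_1=C\sqrt{\log n}.$$

Here $PG^2\le C/B_1^2$. By (A1), the truncation error $(P_n+P)(|x_j|-B_1)^+$ is at most $C\sqrt{L/n}$ with probability $1-e^{-AL}$. Replacing $\hat\pi$ by $\pi$ changes the population gradient by at most $C\sqrt{L/n}$. Use (A.5) and take a union bound with $A$ large. With probability at least $1-1/(np)$, for all grid points and all $e$,

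$$\tau\|\nabla R_n(\tilde\beta_\tau)-\nabla R(\tilde\beta_\tau)\|_\infty\le C\rho_n(|J_\tau|),\tag{A.12}$$

where $J_\tau$ is the set $J(\mathcal Z)$ for this problem.

We claim that, along the grid, every $\tilde u_\tau$ satisfies

$$\|\nabla R(\tilde\beta_\tau)+\lambda\tilde u_\tau\|_\infty\le\eta\lambda.\tag{A.13}$$

At $\tau=0$ this follows from (A.11). Suppose that it holds at one grid point. Then $\tilde\beta_\tau\in\mathcal B$, and $\{j:|\tilde u_{\tau j}|\ge1-\eta\}\subset\mathcal J(\tilde\beta_\tau)$ has at most $m$ elements. At the next grid point we therefore have $|J_\tau|\le m$. By (2), (A.11) and (A.12), the left side of (A.13) there is at most $C\varepsilon+\eta\lambda/2+\eta\lambda/4\le\eta\lambda$. This proves the claim, so $\tilde\beta_1\in\mathcal B$ for every $e$.

Take $e=0$. Every solution of (1) is supported on $\{j:|u_{1j}|=1\}\subset\mathcal J(\tilde\beta_1)$, which proves (a). For the other choices of $e$, the first inequality in (A.11) gives

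$$e'(\hat\beta-\tilde\beta_1)\le\varsigma+6\varepsilon/\kappa.$$

After undoing the rescaling, the last term is at most $\kappa^{-1}n^{-2}$. This proves (b). $\square$

### Proof of Theorem 3.2

The entries of $H$ are bounded by $C\kappa$, so either condition forces $b\ge c/\kappa$. Also $\eta\lambda^2\ge1/n$. With $\varsigma=0$, the remainder in Theorem 3.1(b) is thus at most $3b\lambda/4$. Propositions 2.1 and 2.2 now give (b). Part (a) follows from (b), Theorem 3.1(a) and the same propositions. $\square$

### Proof of Corollary 3.1

Here $\rho_n(\bar m)=O(n^{-\alpha_p}+n^{\alpha_s-1}\log^4n)=o(n^{-\gamma})$, so Theorem 3.2 applies. $\square$

### Proof of Theorem 3.3

*Construction.* Let $\pi=1/2$, $I=\{1,\dots,s\}$ and $v=s^{-1/2}(1,\dots,1)'\in\mathbb R^s$. Let $B$ and $Q$ be random signs, and let $Z$ be standard normal on $v^\perp$. Put $X_I=Bv+Z$ and $X_{(s+1)}=Q$, and let the remaining covariates be standard normal. These ingredients and $T$ are independent.

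Set $Y=\xi(3+TB)/2$. Here $\xi=1$ if $TQ=-1$, and $\xi$ is 0 or 2 according to an independent fair coin if $TQ=1$. Write $y=TB$, $g=TQ$ and $z=TZ$.

For $\beta=av+w$ supported on $I$, with $w\perp v$,

$$R(\beta)=2Eh(a+z'w)+Eh(-a+z'w),\qquad\nabla_{I^c}R(\beta)=0,\qquad H_{I^cI}(\beta)=0.$$

Hence $\beta^*=a_*v$ with $\psi(a_*)=1/2$, that is, $a_*=2^{-1/k}\in[1/2,1-1/(2k)]$. From now on $|a-a_*|\le1/(8k)$. Then $\psi(a)\ge3/8$, $f(a)\ge3k/8$, and

$$|f(\pm a+t)-f(\pm a)|\le Ck\min(k|t|,1)\qquad\text{for all }t.\tag{A.14}$$

With $e=w/\|w\|_2$, rotational symmetry gives

$$H_{II}-2f(a)\,\mathrm{Id}=d_0(\mathrm{Id}-ee')+d_1(ve'+ev')+d_2ee',\qquad|d_j|\le Ck^2\|w\|_2.$$

On the cube of radius $r_0$, we have $\|w\|_\infty\le2r_0$ and $\|w\|_2\le r_0\sqrt s$. Since $\|e\|_1\le\sqrt s$, the displayed matrix has $\|\cdot\|_\infty$ norm at most $Ck^2r_0\sqrt s\le k/4$ for small $c_0$. This proves (a).

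*Expansion.* Let $W_i$ be the weights in (1). Put $t_i=z_i'w$, $\psi_i=\psi(y_ia)$ and $f_i=f(y_ia)$, and write

$$\psi(y_ia+t_i)=\psi_i-f_it_i+e_i.$$

Let $r_1=A\sqrt{s/n}/k$ for a large constant $A$. We claim that, uniformly in $a$ and $\|w\|_2\le r_1$,

$$\sum_ie_i^2=o_P(s),\qquad\sum_iW_ig_ie_i=o_P(s)+O_P(\sqrt n).\tag{A.15}$$

Let $\tau=(\log n)^{-1/4}$ and $J=\{i:k|t_i|>\tau\}$. With probability tending to one, every set of $j$ rows $z_i'$ has squared operator norm at most $C(s+j\log n)$, and the whole matrix has squared norm at most $Cn$. Thus

$$\tau^2|J|\le\sum_Jk^2t_i^2\le CA^2(s/n)(s+|J|\log n),$$

which implies $\sum_Jk^2t_i^2=O(s^2/n)$. By (A.14), $\sum e_i^2=O(\tau^2s+s^2/n)$. This is the first claim.

For the second claim, clip $t_i$ at $\pm\tau/k$. This changes the sum by $O\{s^2/(n\tau)\}=o(s)$. The clipped remainder is $C\tau k$-Lipschitz in $(a,t_i)$ and vanishes at $w=0$. Condition on everything except the $z_i$. The conditional mean of the sum is $O_P(\sqrt n)$, because $\sum_{y_i=y}W_ig_i=O_P(\sqrt n)$ for $y=\pm1$.

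The vector contraction inequality (Maurer, 2016) states that $E\sup\sum_i\epsilon_i\varphi_i(u_i)\le\sqrt2E\sup\sum_{i,j}\epsilon_{ij}u_{ij}$ for 1-Lipschitz $\varphi_i$. With symmetrisation, it bounds the expected supremum of the centred sum by $C\tau k(\sqrt n/k+r_1\sqrt{ns})=o(\sqrt n+s)$. This proves (A.15).

*Optimality conditions.* Suppose that $\hat\beta=av+w$ is as in (b). Its components on $I$ are positive, so the gradient of the penalty there is $\lambda\sqrt s\,v$. Hence $\sum_iW_i\psi(y_ia+t_i)z_i=0$.

We have $\|\sum W_i\psi_iz_i\|_2\le C\sqrt{ns}$ with probability tending to one, and $\sum W_if_iz_iz_i'=2nf(a)\{\mathrm{Id}+o_P(1)\}$ on $v^\perp$. By (A.15), for large $A$ the outward derivative of $R_n$ is positive on the sphere $\|w\|_2=r_1$. Convexity gives $\|w\|_2<r_1$, and then

$$w=\frac1{2nf(a)}\sum_iW_i\psi_iz_i+o_P(r_1).$$

Direct calculation gives $E(W^2g;\,y=1)=4$, so

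$$\Big(\sum_{y_i=1}W_ig_iz_i\Big)'\Big(\sum_iW_i\psi_iz_i\Big)=4ns\psi(a)+o_P(ns).$$

Together with (A.15), this yields

$$\sum_iW_ig_i\psi(y_ia+t_i)=-2s\psi(a)+o_P(s)+O_P(\sqrt n).$$

Since $Q$ is not selected, the left side is at most $n\lambda$ in absolute value. Hence $n\lambda\ge s/2-O_P(\sqrt n)$.

The vector $(W_i\psi(y_ia+t_i))_i$ is the same for all minimisers restricted to $I$, so it is independent of the $p-s-1$ normal columns. Its norm is at least $c\sqrt n$ by (A.15). The optimality conditions for these columns force $\lambda\ge c\sqrt{(\log p)/n}$ with probability tending to one. As $p\to\infty$, the two bounds on $\lambda$ combine to give the first assertion.

Finally, stationarity in the direction $v$ gives

$$n\lambda\sqrt s=\sum_iW_iy_i\psi(y_ia+t_i)\le Cnk|a-a_*|+O_P(\sqrt{ns}).$$

The last term is negligible relative to the left side. Therefore $\|\hat\beta-\beta^*\|_\infty\ge|a-a_*|/\sqrt s\ge c\lambda/k$. $\square$

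### Proof of Proposition 4.1

Write $v=\beta^\dagger$ and $\beta=av+w$ with $v'\Sigma w=0$, and let $\sigma^2=w'\Sigma w$. For independent standard normal $Z_1$ and $Z_2$,

$$R(\beta)=2E\{g(Z_1)h_k(aZ_1+\sigma Z_2)\}.$$

By Jensen's inequality, the minimum is attained at $w=0$. The derivative in $a$ at $w=0$ has a negative limit as $a\downarrow0$ and a positive limit as $a\to\infty$, uniformly in $k$. This gives the bounds on $a_k$.

Let $\delta=\beta-\beta^*$ be as in (A3). Then $\delta'\Sigma\delta\le12K_0sb^2\lambda^2$. Once $b$ is fixed, this is small for small $c$, so $a$ and $\tau=(\beta'\Sigma\beta)^{1/2}$ stay in a fixed compact subset of $(0,\infty)$. With $\phi$ the standard normal density,

$$E\{f(\tau Z_1)Z_1^{2j}\}=\tau^{-1}E\{(U/\tau)^{2j}\phi(U/\tau)\},\qquad j=0,1.$$

These quantities are bounded away from zero and infinity, uniformly in $k$. Hence $c\Sigma\preceq H(\beta)\preceq C\Sigma$. This shows that $\beta^*$ is unique and proves the second inequality in (A3).

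Gaussian integration by parts gives $\nabla R(\beta)=\Sigma(Av+Bw)$, where $B=2E\{g(X'v)f(X'\beta)\}\ge c$ and $A=v'\nabla R(\beta)$. Since $\|v\|_1\|v\|_\infty\le K_0^2$, it follows that $\|w\|_\infty\le C\|\nabla R(\beta)\|_\infty$.

Moreover,

$$A=A(a,\sigma)=-2E\,\Phi\{(U-\sigma Z_2)/a\},\qquad\Phi(x)=\int_{-\infty}^xtg(t)\phi(t)\,dt.$$

The derivative of $\Phi$ is Lipschitz, so $|A(a,\sigma)-A(a,0)|\le C\sigma^2$. The Hessian bounds give $|A(a,0)|\ge c|a-a_k|$ and $\sigma^2\le C\delta'\nabla R(\beta)$. Therefore

$$|a-a_k|\,\|v\|_\infty\le C(\|v\|_1+6sb\lambda)\|v\|_\infty\|\nabla R(\beta)\|_\infty\le C\|\nabla R(\beta)\|_\infty,$$

provided that $b\lambda\sqrt s\le1$. The constants in these bounds do not depend on $b$. Choosing $b$ large and then $c$ small proves the first inequality in (A3). $\square$
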